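\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace,algpseudocode,algorithm}
\newcommand{\local}{\textsc{Local}\xspace}
\newcommand{\congest}{\textsc{Congest}\xspace}

\begin{document}
\title{The Threshold for Sampling Weighted Dominating Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the weighted dominating set model, a dominating set $D$ of a graph of maximum degree $\Delta$ is drawn with probability proportional to $\lambda^{|D|}$. Pemmaraju and Sobel (2023) sample from this model exactly in $O(\log n)$ \congest rounds when $\lambda\ge\alpha\Delta^2$ for a constant $\alpha>1$. We ask how small $\lambda$ can be made. We show that, up to an additive term that vanishes as $\Delta\to\infty$, the answer is
\[
\lambda^*=\sqrt{\frac{\Delta}{e}}-\frac12-\frac{3}{2e}.
\]
For fixed parameters above this threshold, there is an exact $O(\log^3 n)$-round \local sampler, and the partition function (the domination polynomial) has an FPTAS. Below it, even approximate sampling takes $n^{\Omega(1)}$ rounds, and there is no FPRAS unless NP${}={}$RP. The algorithms work although strong spatial mixing already fails below roughly $\Delta/e$. We also give an exact $O(\log n)$-round \congest sampler for every $\Delta$ and every $\lambda\ge\alpha(\sqrt\Delta+3)$.

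\keywords{Distributed Sampling, Dominating Sets, Perfect Sampling, Phase Transitions}
\end{abstract}

\section{Introduction}
Much of what is known about the limits of sampling on graphs comes from weighted independent sets (the hardcore model). On graphs of maximum degree $\Delta$, one value of the fugacity, roughly $e/\Delta$, separates easy from hard. This is so for polynomial-time computation \cite{Weitz,SlySun} and also for the \local model \cite{FSY,FY}. This paper looks for the corresponding value for \textit{weighted dominating sets}, where a dominating set $D$ has weight $\lambda^{|D|}$. Here large $\lambda$ is the easy case, since few vertices then stay out of $D$.

Pemmaraju and Sobel \cite{PS} apply their distributed version of coupling from the past to both models. Their hardcore sampler comes within a constant factor of the threshold. Their dominating set sampler needs $\lambda>\Delta^2$, and there was no threshold to compare it with. There is a natural guess. The complement of a dominating set is an independent set, with fugacity $1/\lambda$, in the hypergraph of inclusive neighborhoods. This hypergraph has maximum degree $\Delta+1$, and for general hypergraphs of that degree the threshold is $\lambda\approx\Delta/e$ \cite{LYZ,SlySun}.

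We show that the true threshold is about the square root of this guess. The reason is that every domination constraint has a \textit{center}, the vertex to be dominated, and no two constraints have the same center. A center that lies in many constraints has a large constraint of its own, which is rarely in danger. A center that lies in few constraints acts almost as a private variable, and weakens its constraint by a factor of about $\lambda$. The total influence on a vertex is therefore of order $\Delta/\lambda^2$ and not $\Delta/\lambda$. The difficulty is that conditioning a center to stay out of $D$ removes this advantage, and both sampling and computing marginals require such conditioning.

\paragraph{Comparable Results.} As far as we know, the best bound previously available for all graphs of maximum degree $\Delta$ is $\lambda>(\Delta-1)^{\Delta+1}/\Delta^\Delta\approx\Delta/e$, from the hypergraph FPTAS of Lu, Yang, and Zhang \cite{LYZ}. The exact \local samplers of Feng and Yin \cite{FY} and of Fu, Jiang, and Yin \cite{FJY} assume strong spatial mixing, which fails below about the same value (Remark \ref{rem:ssm}). The recent counting and sampling local lemma of Liu, Wang, Yin, Zhang, and Zhou \cite{LLL} requires $4ep(d+1)^2\le1$, for violation probability $p$ and dependency degree $d$. Even on subdivided $\Delta$-regular graphs this means $\lambda=\Omega(\Delta^{2/3})$. For $\lambda=1$, Liu and Lu \cite{LiuLu} give an FPTAS when $\Delta\le4$. Bez\'akov\'a, Galanis, Goldberg, Guo, and \v{S}tefankovi\v{c} \cite{BGGGS} give one for regular graphs of large degree, and prove hardness for general graphs when $\Delta\ge18$.

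\subsection{Main Results}
Let $\lambda^*=\sqrt{\Delta/e}-\frac12-\frac3{2e}$. In the last two items, $\epsilon>0$ is arbitrary and $\Delta$ is at least a constant $\Delta_0(\epsilon)$.
\begin{enumerate}
\item For any constant $\alpha>1$, any $\Delta$, and $\lambda\ge\alpha(\sqrt\Delta+3)$, we sample exactly in $O(\log n)$ \congest rounds with polynomial-time local computation (Theorem \ref{thm:congest}). These are the guarantees of \cite{PS}, with $\Delta^2$ replaced by $\sqrt\Delta+3$.

We use coupling from the past \cite{PW} with a bounding chain \cite{HN,Huber} for the systematic scan. Tracing disagreements of this scan backwards in time follows \cite{HSW,QWZ}, which build on \cite{HSZ}. The new ingredient is an exploration that pays two factors of $1/\lambda$ for each factor of $\Delta$, and that also bounds the depth of the dependencies inside one sweep.

\item For $\lambda\ge\lambda^*+\epsilon$, we sample exactly in $O(\frac{\lambda}{\lambda-\lambda^*}\log^3n)$ \local rounds (Theorem \ref{thm:local}). For fixed $\Delta$ and $\lambda$ we also obtain an FPTAS (Corollary \ref{cor:fptas}).

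We use the recursion of \cite{LiuLu} and the potential function of \cite{LLY,LYZ}. Amortizing against bad subinstances of the recursion is an idea from \cite{BGGGS}. What is new is the quantity we amortize against, the number of constraints that have lost their centers. It leads to a sharp bound, and a sampler can keep it small by choosing its order adaptively.

\item For fixed $\Delta$ and rational $0<\lambda\le\lambda^*-\epsilon$, sampling within total variation distance $1/5$ takes $n^{\Omega(1)}$ \local rounds, and there is no FPRAS unless NP${}={}$RP (Theorem \ref{thm:lower}).

This is the easier direction. We adjust the subdivision reduction of \cite{BGGGS} so that it matches the constant term of $\lambda^*$, and then apply known results on two-spin systems.
\end{enumerate}

\section{Technical Preliminaries}
\subsection{Sampling Weighted Dominating Sets}
Let $G$ be a graph with vertex set $V$, $|V|=n$, and maximum degree at most $\Delta$. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. A set $D\subseteq V$ is \textit{dominating} if it meets every $N[v]$. We give label $1$ to the vertices of $D$ and label $0$ to the others. The \textit{partition function} is the sum of $\lambda^{|D|}$ over all dominating sets, and $\pi$ is the distribution proportional to these weights. Throughout,
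\[
z=\frac1\lambda,\qquad q=\frac1{1+\lambda},\qquad \mu=\sqrt{\Delta/e}.
\]

In the \local model, neighbors exchange messages of any size in synchronous rounds. In the \congest model, messages have $O(\log n)$ bits. Vertices know $n$ and the parameters, and have unique $O(\log n)$-bit IDs and private randomness. In an \textit{exact sampler}, with probability $1$ every vertex outputs a label that it never revises, and the resulting labeling has distribution exactly $\pi$. As in \cite{PS}, a vertex that has produced its output still serves the requests of other vertices. Our bounds on the number of rounds hold with probability $1-O(1/n)$.

\subsection{Related Work on Lower Bounds}
We need two results about the two-spin system in which a set $S$ of vertices of a graph $H$ has weight
\begin{equation}\label{eq:spin}
\zeta^{|S|}(1-q)^{|E(H[S])|}.
\end{equation}
Fix rationals $\zeta>0$ and $0<q<1$ and an integer $d\ge2$. Let $t\in(0,1)$ be the unique solution of $t/(1-t)=\zeta(1-qt)^d$, which is the fixed point of the tree recursion. Assume that
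\begin{equation}\label{eq:nonunique}
\frac{dqt(1-t)}{1-qt}>1.
\end{equation}
This says that the fixed point is repelling, and it is the standard condition for the interior of the non-uniqueness region of the $(d+1)$-regular tree (see \cite{LLY}).

\begin{proposition}[Sly and Sun {\cite[Theorem 2 and Section 2.2]{SlySun}}]\label{prop:ss}
Unless NP${}={}$RP, the partition function of (\ref{eq:spin}) has no FPRAS on $(d+1)$-regular graphs.
\end{proposition}

\begin{proposition}[Cai et al.\ {\cite[Lemma 9]{Cai}}]\label{prop:gadget}
There are constants $0<a_-<a_+<1$ with the following property. For all $k\ge1$ and $\xi>0$, there is a graph $\Gamma$ of maximum degree at most $d+1$ and size polynomial in $k$ and $1/\xi$. It has two disjoint sets $T^+,T^-$ of $k$ terminals each, all of degree at most $d$, and each $S\subseteq V(\Gamma)$ has a phase in $\{+,-\}$. Under (\ref{eq:spin}):
\begin{enumerate}
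\item Each phase has probability at least $(1-\xi)/2$.
\item Given the phase $\pm$, the distribution of $S\cap(T^+\cup T^-)$ is pointwise within a factor $1\pm\xi$ of the product distribution with marginals $a_\pm$ on $T^+$ and $a_\mp$ on $T^-$.
\end{enumerate}
\end{proposition}

Feng, Sun, and Yin \cite{FSY} obtain their \local lower bound for the hardcore model by stringing such gadgets together. We do the same in Section \ref{sec:lower}.

\section{Distributed Systematic Scan}\label{sec:scan}
In this section $\Delta\ge1$ and $\lambda\ge\alpha(\sqrt\Delta+3)$ for a constant $\alpha>1$.

\subsection{The Markov Chain}
The chain makes sweeps $t=\ldots,-2,-1,0$, and each sweep updates the vertices in order of ID. The update of $v$ in sweep $t$ is the \textit{slot} $(v,t)$. Slots are ordered by the time at which they occur, and each is \textit{marked} independently with probability $q$.

Let $\mathcal S_w$ be the sequence of all slots of vertices in $N[w]$. For a slot $a=(v,t)$ and $w\in N[v]$, the \textit{window} $F(w,a)$ consists of the $|N[w]|$ consecutive slots of $\mathcal S_w$ that end at $a$. It contains one slot of each vertex of $N[w]$, and we call the slot of $w$ its \textit{center}. A window is marked if all of its slots are.

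At slot $a=(v,t)$, vertex $v$ takes the label $X(a)=0$ if $a$ is marked and, for every $w\in N[v]$, some $b\in F(w,a)\setminus\{a\}$ has $X(b)=1$. Otherwise $X(a)=1$. This resamples the label of $v$ from $\pi$ given all other labels, so it preserves $\pi$.

\subsection{The Bounding Chain}
One sweep may contain a chain of $n$ dependent updates, so we evaluate all slots in parallel, using values $B_r(a)\in\{0,1,?\}$. An unmarked slot has $B_r(a)=1$ for all $r$. A marked slot $a=(v,t)$ has $B_0(a)={?}$, and
\begin{itemize}
\item $B_{r+1}(a)=0$ if, for every $w\in N[v]$, some slot of $F(w,a)\setminus\{a\}$ has $B_r=1$;
\item $B_{r+1}(a)=1$ if, for some $w\in N[v]$, every slot of $F(w,a)\setminus\{a\}$ has $B_r=0$;
\item $B_{r+1}(a)={?}$ otherwise.
\end{itemize}
By induction on $r$, a value other than $?$ never changes afterwards. Also, $B_r(v,t)$ depends only on the marks in sweeps $t-r,\ldots,t$ within distance $2r$ of $v$.

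The algorithm has stages $T=1,2,4,\ldots$. In stage $T$, each vertex without an output wakes all vertices within distance $2T$. These generate their marks for sweeps $-T,\ldots,0$, keeping any marks generated earlier. They then compute $B_1,\ldots,B_T$ on these sweeps, reading unavailable values as $?$. If $v$ has no output yet and $B_T(v,0)\ne{?}$, it outputs this value.

To pass from $B_r$ to $B_{r+1}$, each vertex sends its $T+1$ values to its neighbors. Each $w$ then tells each $v\in N[w]$, for every slot $a$ of $v$, whether $F(w,a)\setminus\{a\}$ contains a $1$, contains only $0$s, or neither. Both messages have $O(T)$ bits. Stage $T$ therefore takes $O(T\lceil T/\log n\rceil)$ \congest rounds and polynomial local computation.

\subsection{Analysis}
Fix a slot $a_0$ and condition on its being marked. We grow a set $Q$ of marked slots by performing \textit{tests} from a queue, one at a time. A test examines some slots that are outside $Q$ when it is performed. It succeeds if all of them are marked, and they are then added to $Q$. Only success or failure is revealed. We begin by adding $a_0$. Whenever a slot $a=(v,t)$ is added, the following tests join the queue.
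\begin{itemize}
\item Three \textit{single tests}. The first examines $(v,t-1)$. The other two examine the nearest slot outside $Q$ that precedes, respectively follows, $a$ in $\mathcal S_v$. Each of these two rejoins the queue whenever it succeeds.
\item A \textit{window test} for each $w\in N(v)$. It examines $F(w,a)\setminus Q$, provided that this set contains the center of $F(w,a)$ and at least one other slot. As an exception, if $a$ was itself added as the center in a window test, then it creates no window tests.
\end{itemize}
A test with nothing to examine is dropped. If the queue never empties, then $|Q|$ tends to infinity. From now on $|Q|$ denotes the final size unless we refer to a particular step.

\begin{lemma}\label{lem:witness}
If $B_r(a_0)={?}$, then $|Q|\ge r/2$.
\end{lemma}
\begin{proof}
If $B_{j+1}(a)={?}$, then $a$ is marked, and some $F(w,a)\setminus\{a\}$ contains no slot with $B_j=1$ and at least one with $B_j={?}$. That window is marked. Hence there are slots $a_0>a_1>\cdots>a_r$ and marked windows $F_i=F(w_i,a_{i-1})$ with $a_i\in F_i$.

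We may assume that the queue empties. The single tests then guarantee:
\begin{itemize}
\item[(a)] If $(u,t)\in Q$ and $(u,t-1)$ is marked, then $(u,t-1)\in Q$.
\item[(b)] A marked window whose center is in $Q$ is contained in $Q$.
\end{itemize}
We derive two more properties. Let $a=(v,t)$, and let $F=F(w,a)$ be marked.
\begin{itemize}
\item[(c)] If $a$ is the center of a window $F'$ with $F'\setminus\{a\}\subseteq Q$, then $F\setminus\{a\}\subseteq Q$.
\item[(d)] If $a\in Q$, then every slot of $F$ other than its center is in $Q$.
\end{itemize}
For (c), let $u\in N(v)$. The slot of $u$ in $F'$ is either its last slot before $a$ or its first slot after $a$. By (a), every marked slot of $F(v,a)\setminus\{a\}$ is therefore in $Q$. This proves (c) if $w=v$. If $w\ne v$, it shows that the center of $F$ is in $Q$, and (b) applies.

For (d), we may assume by (b) that the center of $F$ is outside $Q$, so $w\ne v$. If $a$ was added as the center in a window test, then (c) applies. Otherwise $a$ created a window test for $F$. This test did not fail, since $F$ is marked, and did not succeed, since the center is outside $Q$. So it was dropped, which means that all other slots of $F$ were in $Q$.

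Now let $1\le i<r$, and suppose that $a_{i-1}\in Q$ and $a_i\notin Q$. By (d), $a_i$ is the center of $F_i$ and $F_i\setminus\{a_i\}\subseteq Q$. By (c), $a_{i+1}\in Q$. Since $a_0\in Q$, no two consecutive slots of the path are missing from $Q$. \qed
\end{proof}

\begin{lemma}\label{lem:tail}
There is a constant $\theta>1$, depending only on $\alpha$, such that $P(|Q|\ge m)\le e\,\theta^{-m}$ for all $m$.
\end{lemma}
\begin{proof}
For $0<x\le1$, let
\[
\theta=e^{x^2},\qquad \sigma=\frac1{1-z(e^x-1)},\qquad \beta=\theta\sigma^3,\qquad \tau=1+q^2(e^x\beta-1).
\]
Since $z\le1/4$ and $\Delta q^2\le1$, we have
\[
\ln(\beta\tau^\Delta)\le\big(3z+\Delta q^2(1+3z)\big)x+O(x^2),
\]
with an absolute implied constant. From $\sqrt\Delta\le\lambda-3$ we get
\[
3z+\Delta q^2(1+3z)\le\frac3\lambda+\frac{\sqrt\Delta}{\lambda}\cdot\frac{(\lambda-3)(\lambda+3)}{\lambda^2}\le\frac1\alpha.
\]
So we can fix $x$, depending only on $\alpha$, such that $\beta\tau^\Delta\le e^x$.

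At each step let $\Phi=\theta^{|Q|}\sigma^{n_1}\tau^{n_2}$, where the queue holds $n_1$ single tests and $n_2$ window tests. Adding a slot together with its tests multiplies $\Phi$ by at most $e^x$, and by only $\beta$ if the slot is the center in a window test. We claim that $\Phi$ is a supermartingale.

The outcomes so far say that the slots of $Q$ are marked and that certain finite sets of slots are not entirely marked. The latter is a decreasing event. By the Harris inequality \cite{Harris}, a test that examines $j$ slots therefore succeeds with conditional probability at most $q^j$. Dropping a test decreases $\Phi$. A single test multiplies $\Phi$ in expectation by at most $(1-q+qe^x\sigma)/\sigma=1$. A window test on $j\ge2$ slots multiplies $\Phi$ in expectation by at most
\[
\big(1+q^j(e^{(j-1)x}\beta-1)\big)/\tau.
\]
This equals $1$ for $j=2$. Increasing $j$ by one multiplies $q^j(e^{(j-1)x}\beta-1)$ by at most $q(e^x+1)\le1$. This proves the claim.

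Initially $\Phi\le e^x\le e$, and always $\Phi\ge\theta^{|Q|}$. The lemma follows from the maximal inequality for nonnegative supermartingales. \qed
\end{proof}

\begin{theorem}\label{thm:congest}
For any constant $\alpha>1$ and $\lambda\ge\alpha(\sqrt\Delta+3)$, weighted dominating sets can be sampled exactly in $O(\log n)$ \congest rounds. The implied constant depends only on $\alpha$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:witness} and \ref{lem:tail}, the probability that $B_T(v,0)={?}$ for some $v$ is at most $en\theta^{-T/2}$. So the algorithm terminates with probability $1$. With probability $1-O(1/n)$ its last stage has $T=O(\log n)$, and the stages then take $O(\log n)$ rounds in total.

For exactness, fix $T$. Draw $X(\cdot,-T-1)$ from $\pi$, independently of the marks, and run the chain, so that $X(\cdot,0)$ has distribution $\pi$. By induction on $r$, we have $B_r(v,t)\in\{X(v,t),?\}$ whenever $t\ge r-T$. Hence the output equals $X(\cdot,0)$ except with probability $en\theta^{-T/2}$. Now let $T\to\infty$. \qed
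\end{proof}

\section{Sampling Down to the Threshold}
In this section we fix $0<\epsilon\le1$ and assume that $\lambda\ge\lambda^*+\epsilon$ and that $\Delta$ is sufficiently large in terms of $\epsilon$. Terms $o(1)$ tend to $0$ as $\Delta\to\infty$, uniformly in $\lambda$. In particular, $q=o(1)$. We set
\[
\delta=\frac{\lambda-\lambda^*}{\lambda},\qquad \rho=1-\frac\delta2,\qquad K=\frac{100}{\epsilon},\qquad \eta=\frac{6q}{K}.
\]
Note that $\rho\ge1/2$, that $\eta\le0.06q$, and that $\eta\le0.06\delta$ because $\delta\ge\epsilon q$.

\subsection{Computing Marginals}
An \textit{instance} is a pair $I=(W,A)$ of subsets of $V$. We think of $W$ as the unlabeled vertices and of $A$ as the vertices that remain to be dominated. Let $Z(I)$ be the sum of $\lambda^{|D|}$ over all $D\subseteq W$ that meet $N[w]$ for every $w\in A$. The instance is \textit{valid} if $Z(I)>0$, and it then defines a distribution on these sets. The instance $(V,V)$ defines $\pi$. Conditioning on label $0$ at $v\in W$ gives $(W\setminus\{v\},A)$, and conditioning on label $1$ gives $(W\setminus\{v\},A\setminus N[v])$. Let $p(I,v)$ be the probability of label $0$ at $v$. Adding $v$ to $D$ preserves domination, so $p(I,v)\le q$.

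An \textit{orphan} is a vertex of $A\setminus W$. It must be dominated but can no longer dominate itself. Let $h(I)$ be the number of orphans. Giving a vertex the label $0$ may shorten $\Delta+1$ constraints, but it creates at most one orphan.

Let $I$ be valid and $v\in W$. Call $v$ \textit{forced} if $N[w]\cap W=\{v\}$ for some $w\in A$. In that case $p(I,v)=0$. Otherwise, list $A\cap N[v]$ as $w_1,\ldots,w_s$ in the following order: first the vertices of $W\setminus\{v\}$, which we call \textit{regular}, then the orphans, and last $v$ itself if $v\in A$. List the nonempty set $(N[w_i]\cap W)\setminus\{v\}$ as $u_{i1},\ldots,u_{ik_i}$, with $u_{i1}=w_i$ if $w_i$ is regular. Remaining ties are broken by ID. Define
\[
A_i=A\setminus\{w_i,\ldots,w_s\},\qquad I_{ij}=(W\setminus\{v,u_{i1},\ldots,u_{i,j-1}\},\,A_i).
\]
Call $i$ \textit{live} if $(W\setminus N[w_i],A_i)$ is valid. Then every $I_{ij}$ is valid. The following is the recursion of \cite{LiuLu} for this ordering.

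\begin{lemma}\label{lem:rec}
If $v$ is not forced, then $p=p(I,v)$ and $p_{ij}=p(I_{ij},u_{ij})$ satisfy
\begin{equation}\label{eq:rec}
\frac{p}{1-p}=z\prod_{i\text{ live}}(1-P_i),\qquad\text{where } P_i=\prod_{j=1}^{k_i}p_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_i=Z(W\setminus\{v\},A_i)$, with $A_{s+1}=A$. These numbers are positive, and $p/(1-p)=zZ_{s+1}/Z_1$. The quantity $1-Z_{i+1}/Z_i$ is the probability in $I_{i1}$ that $u_{i1},\ldots,u_{ik_i}$ all have label $0$. It is $0$ if $i$ is not live, and it is $P_i$ otherwise. \qed
\end{proof}

Define estimates $\hat p_L(I,v)\in[0,q]$ as follows. The estimate is $0$ if $L=0$ or $v$ is forced. Otherwise it is given by (\ref{eq:rec}) with $\hat p_{L-1}(I_{ij},u_{ij})$ in place of $p_{ij}$. An index $i$ fails to be live exactly when $\emptyset\ne N[w]\cap W\subseteq N[w_i]$ for some $w\in A_i$, which can be seen within distance $4$ of $v$. Hence $\hat p_L(I,v)$ depends only on $G$, $W$, and $A$ within distance $2L+2$ of $v$.

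\subsection{Correlation Decay}
The value of $\lambda^*$ comes from the following inequality.

\begin{lemma}\label{lem:calc}
Let $t_1,\ldots,t_\Delta\in[0,q]$ and $p\in[0,q]$ satisfy $\frac p{1-p}\le z\exp(-q\sum_it_i)$. Then
\[
\sum_i q\sqrt{pt_i}\,(1-t_i)\le1-\tfrac34\delta.
\]
\end{lemma}
\begin{proof}
Let $t$ be the mean of the $t_i$, and let $y=q\Delta t$. The function $\sqrt t(1-t)$ is concave, and $p\le ze^{-y}/(1+ze^{-y})$. So the square of the sum is at most $zq\mu^2g$, where
\[
g=ye^{1-y}\cdot\frac{(1-t)^2}{1+ze^{-y}}.
\]
Both factors of $g$ are at most $1$. If $|y-1|\ge q^{1/3}$, the first is $1-\Omega(q^{2/3})$. Otherwise $y=1+o(1)$, so $ze^{-y}=(1+o(1))q/e$. Also $t=y/(eq\mu^2)\ge(1-o(1))q/e$, because $q\mu\le1+o(1)$. In both cases $g\le1-(3/e-o(1))q$. Since $\sqrt{zq}=1/(\lambda+\frac12-o(1))$, the sum is at most
\[
\frac{\mu}{\lambda+\frac12+\frac3{2e}-o(1)}=1-\frac{\lambda-\lambda^*-o(1)}{\lambda+O(1)}=1-(1-o(1))\delta,
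\]
where the last step uses $\lambda-\lambda^*\ge\epsilon$. \qed
\end{proof}

\begin{theorem}\label{thm:decay}
For every valid instance $I=(W,A)$, every $v\in W$, and every $L\ge0$,
\[
|\hat p_L(I,v)-p(I,v)|\le K^{h(I)+1}\rho^L.
\]
\end{theorem}
\begin{proof}
Call $v$ \textit{light} in $I$ if $v\notin A$ and $v$ has at most one neighbor in $W$. Let $\omega(I,v)=\eta K^{h(I)}$ if $v$ is light, and $\omega(I,v)=K^{h(I)}$ otherwise. Let $\phi(p)=2\operatorname{artanh}\sqrt p$, so that $\phi'(p)=1/(\sqrt p(1-p))$. We prove by induction on $L$ that
\begin{equation}\label{eq:ind}
|\phi(\hat p_L(I,v))-\phi(p(I,v))|\le\frac{3\sqrt q}{\eta}\,\omega(I,v)\,\rho^L.
\end{equation}
This implies the theorem, since $\phi'\ge1/\sqrt q$ on $(0,q]$ and $3q/\eta\le K$. For $L=0$ it holds because $\phi(q)\le3\sqrt q$, and for forced $v$ it is trivial.

Otherwise, regard (\ref{eq:rec}) as expressing $\phi(p)$ as a function of the variables $\phi(p_{ij})$, where the $p_{ij}$ now range over $[0,q]$. From here on, all indices $i$ are live. The partial derivatives have absolute values
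\begin{equation}\label{eq:J}
J_{ij}=\frac{\sqrt{pP_i}}{1-P_i}\,(1-p_{ij})\prod_{j'\ne j}\sqrt{p_{ij'}}\ \le\ 2\sqrt{pP_i}\;q^{(k_i-1)/2}\ \le\ 2q^{k_i}.
\end{equation}
Write $h=h(I)$ and $c_i=K^{-h}\sum_jJ_{ij}\,\omega(I_{ij},u_{ij})$. By the mean value theorem, it suffices to show that $\sum_ic_i\le\rho\eta$ if $v$ is light, and $\sum_ic_i\le\rho$ if it is not. Since $v\notin A_i$, we always have $h(I_{ij})\le h+j-1$. There are three kinds of terms.

\begin{description}
\item[Case $w_i$ is an orphan.] If it is the $l$-th orphan from the end of the list, then $A_i$ omits $l$ orphans of $I$, so $h(I_{ij})\le h-l+j-1$. By (\ref{eq:J}),
\[
c_i\le2qK^{-l}\,k_i(qK)^{k_i-1}\le2qK^{-l}.
\]
Together these terms contribute at most $2q/(K-1)\le0.4\eta$.

\item[Case $w_i=v$.] Here $k_i=|N(v)\cap W|$ and $c_i\le2q\,k_i(qK)^{k_i-1}$. This is at most $2q$, and it is at most $4Kq^2$ if $k_i\ge2$.

\item[Case $w_i$ is regular.] Let $t_i=\min(P_i/q,\,q)$ and $b_i=q\sqrt{pt_i}\,(1-t_i)$. Note that $b_i\le q^2$, and that $P_i=qt_i$ if $k_i\ge2$. We claim that $c_i\le(1+3\eta)b_i$.

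If $k_i=1$, then $u_{i1}=w_i$ is light in $I_{i1}$, and $P_i\le t_i$. So $c_i\le2\eta\sqrt{pt_i}\le b_i$.

If $k_i=2$, then $w_i$ is again light in $I_{i1}$. Removing $w_i$ from $W$ creates no orphan because $w_i\notin A_i$, so $h(I_{i2})\le h$. Using $p_{i1}\le q$ and $p_{i2}\ge t_i$ in the exact expression for $J_{i2}$, we get
\[
c_i\le\eta J_{i1}+J_{i2}\le2\eta q\sqrt{pt_i}+\frac{b_i}{1-q^2}\le(1+3\eta)b_i.
\]

If $k_i\ge3$, then $c_i\le2\sqrt{pqt_i}\;k_i(K\sqrt q)^{k_i-1}\le6K^2q^{3/2}\sqrt{pt_i}\le b_i$.
\end{description}

Suppose that $v$ has at most one neighbor in $W$. Then there is at most one regular term. If $v$ is light, there is no term with $w_i=v$, so $\sum_ic_i\le0.4\eta+2q^2\le\eta/2\le\rho\eta$. If $v$ is not light, then $\sum_ic_i\le\eta/2+2q\le\rho$.

Suppose finally that $v$ has at least two neighbors in $W$. There are at most $\Delta$ regular terms, and each has $1-P_i\le e^{-qt_i}$. So Lemma \ref{lem:calc} applies to their values $t_i$, padded with zeros, and
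\[
\sum_ic_i\le(1+3\eta)\big(1-\tfrac34\delta\big)+0.4\eta+4Kq^2\le1-\tfrac34\delta+4\eta\le\rho.
\]
This completes the induction. \qed
\end{proof}

\begin{corollary}\label{cor:fptas}
For fixed $\Delta\ge\Delta_0(\epsilon)$ and rational $\lambda\ge\lambda^*+\epsilon$, the partition function has an FPTAS on graphs of maximum degree at most $\Delta$.
\end{corollary}
\begin{proof}
Let $V=\{v_1,\ldots,v_n\}$, and let $I_i$ be the instance obtained by giving $v_1,\ldots,v_{i-1}$ the label $1$. It has no orphans, and $Z(V,V)=\prod_i\lambda/(1-p(I_i,v_i))$. For relative error $\xi$ it suffices to use $\hat p_L$ with $L=O(\log(n/\xi))$. Each estimate needs $\Delta^{O(L)}$ recursive calls. \qed
\end{proof}

\subsection{The Distributed Sampler}
Labeling the vertices in a fixed order can leave a linear number of orphans, which makes Theorem \ref{thm:decay} useless. Algorithm \ref{alg:seq} avoids this by dominating every orphan before it moves on. It uses independent uniform numbers $U_v\in[0,1]$, whose bits can be generated on demand.

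\begin{algorithm}
\caption{}\label{alg:seq}
\begin{algorithmic}
\Require an ordering of $V$ that is independent of the numbers $U_v$
\State $I=(W,A)\gets(V,V)$
\For{each $v\in V$, in order} \Comment{The turn of $v$}
  \If{$v\in W$} \Call{Fix}{$v$} \EndIf
  \While{$I$ has an orphan}
    \State let $w$ be the orphan of least ID
    \State \Call{Fix}{$u$}, where $u$ has the least ID in $N(w)\cap W$
  \EndWhile
\EndFor
\Procedure{Fix}{$u$}
  \State give $u$ label $0$ if $U_u<p(I,u)$, and label $1$ otherwise
  \State replace $I$ by the instance conditioned on this label
\EndProcedure
\end{algorithmic}
\end{algorithm}

When \textsc{Fix}$(u)$ is called, $U_u$ is independent of everything that has happened so far. By the chain rule, the output has distribution exactly $\pi$.

We next show that turns are short. Call $u$ \textit{marked} if $U_u<q$. Only marked vertices can receive label $0$. The \textit{scan} of a marked vertex consists of its neighbors in order of ID, up to and including the first unmarked one, or of all its neighbors if none is unmarked. Let $C(v)$ be the smallest set that contains $v$ and the scan of each of its marked members. Let $M(v)$ be the number of marked vertices in $C(v)$.

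\begin{lemma}\label{lem:turn}
The turn of $v$ labels only vertices of $C(v)$, and $h(I)\le M(v)$ throughout the turn. Every vertex of $C(v)$ is within distance $M(v)$ of $v$. Moreover, $P(M(v)\ge m)\le2^{-m}$ for every integer $m\ge1$.
\end{lemma}
\begin{proof}
There are no orphans when a turn begins. So any orphan $w$ received label $0$ in the current turn, and by induction it is a marked member of $C(v)$. Suppose that $u$ is chosen for $w$. All neighbors of $w$ of smaller ID are already labeled. Their labels are $0$ because $w\in A$, so they are marked. Thus $u$ is in the scan of $w$, which proves the first statement. The second holds because every vertex of $C(v)$ is reached from $v$ by a path in $C(v)$ on which all vertices but the last are marked.

Now construct $C(v)$ one scan at a time, revealing marks as they are needed. Each scan reveals at most one unmarked vertex. So if $M(v)\ge m$, then at least $m$ of the first $2m$ revealed vertices are marked. This has probability at most $\binom{2m}{m}q^m\le(4q)^m\le2^{-m}$. \qed
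\end{proof}

As in \cite{FY}, we simulate the sequential algorithm with a network decomposition. As in \cite{AJ}, an approximate marginal gives the exact label unless $U_u$ is very close to it. Let $m=\lceil2\log_2n\rceil$, let $L$ be least such that $K^m\rho^L\le n^{-2}$, and let $R=2m+2L+3$. Then $R=O(\delta^{-1}\log n)$.

We apply the algorithm of Linial and Saks \cite{LS} to the power graph $G^R$, using separate randomness. It runs in $O(\log n)$ phases of $O(R\log n)$ rounds each. Every phase groups some of the remaining vertices into clusters. Each cluster lies within distance $O(R\log n)$ of its leader, and distinct clusters of one phase are more than $R$ apart. With probability $1-O(1/n)$, no vertex is left over. We order the vertices by phase, then by the ID of their leader, and then by their own ID. Leftover vertices come last.

Phase by phase, each leader gathers all information within distance $R+m+1$ of its cluster and attempts the turns of the cluster in order, using $\hat p_L$ in place of $p$. The turn of $v$ is \textit{completed} if the following hold.
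\begin{enumerate}
\item[(i)] Every $x$ within distance $R$ of $v$ has $M(x)<m$.
\item[(ii)] All earlier turns of vertices within distance $R$ of $v$ were completed.
\item[(iii)] Every call \textsc{Fix}$(u)$ in the turn has $|U_u-\hat p_L(I,u)|>n^{-2}$.
\end{enumerate}
Here $I$ is computed from the labels assigned by the turns in (ii) and by the current turn. Whether $M(x)<m$ can be decided within distance $m+1$ of $x$, so the leader can check all three conditions. Labels from completed turns are sent to their vertices and output. Other attempts are discarded. A vertex that has no label after the last phase collects its entire connected component and runs Algorithm \ref{alg:seq} itself, with the same ordering and the same numbers $U_v$.

\begin{theorem}\label{thm:local}
For $\Delta\ge\Delta_0(\epsilon)$ and $\lambda\ge\lambda^*+\epsilon$, weighted dominating sets can be sampled exactly in $O(\frac{\lambda}{\lambda-\lambda^*}\log^3n)$ \local rounds. The implied constant depends only on $\epsilon$.
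\end{theorem}
\begin{proof}
For exactness, we show by induction along the ordering that a completed turn assigns the same labels as in Algorithm \ref{alg:seq}. Let the turn of $v$ be completed. By (i) and Lemma \ref{lem:turn}, in Algorithm \ref{alg:seq} this turn stays within distance $m$ of $v$, and the whole instance has fewer than $m$ orphans throughout it. The corresponding estimates $\hat p_L(I,u)$ depend only on the labels within distance $m+2L+3$ of $v$.

Let $x$ be within this distance of $v$, and suppose that Algorithm \ref{alg:seq} labels $x$ in the earlier turn of $v'$. Then a path of scans leads from $v'$ to $x$. If $v'$ were at distance at least $m$ from $x$, this path would contain a vertex $v''$ at distance exactly $m$ from $x$. We would have $x\in C(v'')$ and thus $M(v'')\ge m$, contrary to (i). Hence $v'$ is within distance $R$ of $v$. By (ii) and induction, the leader knows all the relevant labels.

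Its estimates are therefore those of the true instance, and by Theorem \ref{thm:decay} their error is at most $K^m\rho^L\le n^{-2}$. By (iii), every comparison has the same result as in Algorithm \ref{alg:seq}. So all vertices output their labels from one execution of Algorithm \ref{alg:seq}.

With probability $1-O(1/n)$, no vertex is left over, every $M(v)$ is less than $m$, and all $n$ calls of \textsc{Fix} in Algorithm \ref{alg:seq} have $|U_u-p(I,u)|>2n^{-2}$. The same induction then shows that every turn is completed. This takes $O(R\log^2n)$ rounds. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Let $d=\Delta-3$, and let $H$ be a graph of maximum degree at most $d+1$. Form $\hat H$ by subdividing each edge once and attaching to each original vertex $u$ a triangle $uu'u''$ on two new vertices. Then $\hat H$ has maximum degree at most $\Delta$.

Fix the set $S$ of original vertices with label $0$, and sum over the labels of the new vertices. The constraint of an original vertex $u$ can be ignored, since $N[u']\subseteq N[u]$. A subdividing vertex contributes $\lambda$ if both its neighbors are in $S$, and $1+\lambda$ otherwise. The triangle at $u$ contributes $(1+\lambda)^2-1$ if $u\in S$, and $\lambda(1+\lambda)^2$ otherwise. Thus $S$ has the weight (\ref{eq:spin}) with
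\[
\zeta=z(1-q^2)=q(1+q),
\]
multiplied by the constant $(\lambda(1+\lambda)^2)^{|V(H)|}(1+\lambda)^{|E(H)|}$.

\begin{lemma}\label{lem:nonunique}
If $\Delta\ge\Delta_0(\epsilon)$ and $0<\lambda\le\lambda^*-\epsilon$, then (\ref{eq:nonunique}) holds.
\end{lemma}
\begin{proof}
Let $t$ be the fixed point and $y=dqt$. If (\ref{eq:nonunique}) fails, then $y\le1/(1-t)$. Since $t/(1-t)\le\zeta\le2$, we have $y\le3$. Since $1+\lambda\le\mu$, we have $t\le y\mu/d=O(1/\mu)$. It follows that $y\le1+o(1)$, and hence $t\le(1+o(1))/(e\mu)$. The fixed point equation gives
\[
dq\zeta=\frac{y}{1-t}\Big(1-\frac yd\Big)^{-d}\le\frac{e^{1/(1-t)}}{(1-t)^2}\big(1+O(\mu^{-2})\big)\le e\Big(1+\frac{3+o(1)}{e\mu}\Big).
\]
As $d=e\mu^2-3$, this means that
\[
\frac{1+\lambda}{\sqrt{1+q}}=(q\zeta)^{-1/2}\ge\mu-\frac3{2e}-o(1).
\]
In particular $\lambda\to\infty$, so the left side is $\lambda+\frac12+o(1)$. Thus $\lambda\ge\lambda^*-o(1)$, which is a contradiction for large $\Delta$. \qed
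\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\Delta\ge\Delta_0(\epsilon)$ and a rational $0<\lambda\le\lambda^*-\epsilon$. There are $c>0$ and arbitrarily large graphs of maximum degree at most $\Delta$ on which every \local algorithm needs $\Omega(n^c)$ rounds to sample within total variation distance $1/5$ of $\pi$. Furthermore, unless NP${}={}$RP, the partition function has no FPRAS on graphs of maximum degree at most $\Delta$.
\end{theorem}
\begin{proof}
The second statement follows from the construction of $\hat H$, Lemma \ref{lem:nonunique}, and Proposition \ref{prop:ss}.

For the first, let $\ell$ be large and odd. Take copies $\Gamma_1,\ldots,\Gamma_\ell$ of the gadget of Proposition \ref{prop:gadget}, with $k=2\ell$ and $\xi=\ell^{-2}$. Between consecutive copies, add $\ell$ edges that join terminals in $T^+$ and $\ell$ edges that join terminals in $T^-$, using no terminal twice. Call the result $H$. Then $\hat H$ has $n\le\ell^{O(1)}$ vertices.

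In $H$, the joint distribution of the phases and terminals is the product of their distributions in the separate gadgets, reweighted by the new edges. Suppose that in each gadget we make the phase exactly uniform and give the terminals exactly the product distribution of their phase. This changes each probability by a factor $1+O(\ell\xi)=1+o(1)$, as $\ell\to\infty$. After summing over the terminals, two consecutive gadgets contribute the weight $[(1-qa_+^2)(1-qa_-^2)]^\ell$ if their phases agree, and $(1-qa_+a_-)^{2\ell}$ if they differ. Since
\[
(1-qa_+a_-)^2-(1-qa_+^2)(1-qa_-^2)=q(a_+-a_-)^2>0,
\]
the phases alternate with probability $1-o(1)$. Hence under $\pi$, the phases of $\Gamma_1$ and $\Gamma_\ell$ are $(+,+)$ and $(-,-)$ with probability $1/2-o(1)$ each.

These two gadgets are at distance at least $2(\ell-1)$ in $\hat H$. An algorithm that uses fewer than $\ell-1$ rounds gives them independent phases, so one of $(+,+)$ and $(-,-)$ has probability at most $1/4$. Its error is therefore at least $1/4-o(1)$. \qed
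\end{proof}

\begin{remark}\label{rem:ssm}
If all subdividing vertices of $\hat H$ are conditioned to have label $0$, then $S$ follows the hardcore model on $H$ with fugacity $\zeta$. For any constant $\alpha<1$, large $\Delta$, and $\lambda\le\alpha\Delta/e$, this fugacity is above the uniqueness threshold of the $(\Delta-2)$-regular tree. So strong spatial mixing fails for these $\lambda$, and some dependence on $h(I)$ in Theorem \ref{thm:decay} is necessary.
\end{remark}

\section{Conclusion}
For large $\Delta$, weighted dominating sets change from easy to hard at $\sqrt{\Delta/e}-\frac12-\frac3{2e}+o(1)$, both for distributed sampling and for sequential approximate counting. Our argument does not locate the threshold for small $\Delta$. Two further questions remain open.

Can $O(\log n)$ rounds in the \congest model be achieved all the way to the threshold? Theorem \ref{thm:congest} stops a factor of about $\sqrt e$ short of it, and in the remaining range our sampler uses large messages and more rounds.

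How does the threshold depend on the minimum degree? The hard graphs in Section \ref{sec:lower} consist mostly of vertices of degree two, whereas regular graphs of large degree admit an FPTAS even at $\lambda=1$ \cite{BGGGS}. It would be interesting to find the exponent of $\Delta$ for each fixed minimum degree.

\end{document}
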